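# Determining the Winner of a Digit Game in an Independent Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players alternately choose the binary digits of a real number, and Player I wins if the number lies in a given target set. Bellaïche and Rosenzweig showed that Player II wins whenever the target has Hausdorff dimension less than $1/2$, and that this threshold is optimal for general targets. We prove that for closed targets invariant under multiplication modulo $1$ by an integer $p\ge3$ that is not a power of $2$, the threshold is $\log 3/\log 4=0.792\ldots$ This value is optimal for every such $p$. In fact, Player II can force the base-$p$ expansion to have finite-state dimension at least $\log3/\log4$. The same constant is the threshold for almost every translate of an arbitrary target. For the game with $m$-adic cubes in $\mathbb R^d$, and $p$ multiplicatively independent of $m$, the threshold is $d\log(2m-1)/(2\log m)$.

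## 1 Introduction

**Digit games.** Fix integers $m\ge2$ and $d\ge1$, put $q:=m^2$, and write $[k]:=\{0,\dots,k-1\}$. For $t\in\mathbb R^d$ and $s>0$, the game $G(t,s)$ is played in rounds $n=0,1,\dots$ In round $n$:

- Player I chooses $a_n\in[m]^d$.
- Player II, knowing all earlier moves, chooses $b_n\in[m]^d$.

Put $c_n:=ma_n+b_n\in[q]^d$ and
$$x_n:=t+s\sum_{j<n}c_jq^{-j-1},\qquad x:=\lim_{n\to\infty}x_n .$$
Thus the players start from the cube $t+s[0,1]^d$ and take turns selecting one of the $m^d$ subcubes of the current cube. Player I wins if the *outcome* $x$ lies in the target set. For a target in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the outcome is read modulo $\mathbb Z^d$.

When $d=1$, the game $G(0,1)$ is the digit game of Schmidt (1966, [21]). When also $m=2$, it is the binary game of Gale and Stewart (1953, [13]).

**Who wins the game?** By Martin (1975, [18]), every Borel target is determined. Bellaïche and Rosenzweig (2026, [2]) asked which player wins, and proved that Player II does if the target has Hausdorff dimension less than $d/2$. For the binary game they also showed that every dimension in $[1/2,1]$ is compatible with a win for either player. Kraizberg (2026, [17]) gave related criteria for open targets.

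The running example of [2] is the binary game with a target defined in base $5$. The dimension criterion makes no use of the mismatch between the two bases, and the targets that show its optimality are defined in base $2$. This leaves open who wins when a larger target is defined in another base.

**Example 1.1.** Let $S$ be the set of $x\in[0,1]$ in whose ternary expansion some digit has lower frequency at most $1/20$. This Borel set contains all but countably many points of the middle-thirds Cantor set. Its dimension therefore exceeds $1/2$, and the criterion of [2] does not decide the binary game with target $S$.

**Main results.** Call an integer $p\ge2$ *independent of $m$* if $\log p/\log m$ is irrational. Call $K\subseteq\mathbb T^d$ *$p$-invariant* if $pK\subseteq K$. Put
$$\Delta:=d\cdot\frac{\log(2m-1)}{2\log m}.$$
For the binary game, $\Delta=\log3/\log4$.

**Theorem 1.2.** *Let $p$ be independent of $m$.*

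1. *If $K\subseteq\mathbb T^d$ is closed and $p$-invariant and $\dim_{\mathcal H}K<\Delta$, then Player II can guarantee a win in every game $G(t,s)$ with target $K$.*
2. *For every $\varepsilon>0$ there is a closed $p$-invariant set $K$ with $\dim_{\mathcal H}K<\Delta+\varepsilon$ such that Player I can guarantee a win in $G(0,1)$ with target $K$.*

When $p$ is not independent of $m$, the corresponding threshold is $d/2$ (Remark 5.2). So the threshold for closed $p$-invariant targets is determined for every $p$, and it takes only two values.

Theorem 1.2 follows from a statement about digit frequencies. For $i\ge1$, the $i$-th base-$p$ digit of $x\in\mathbb R^d$ is $\lfloor p^ix\rfloor-p\lfloor p^{i-1}x\rfloor\in[p]^d$, with integer parts taken coordinatewise. Let $H_N(x,p)$ be the Shannon entropy of the frequencies of the first $N$ digits.

**Theorem 1.3.**

1. *Let $p$ be independent of $m$. In every game $G(t,s)$, Player II has a strategy under which every outcome satisfies*
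$$\liminf_{N\to\infty}H_N(x,p^k)\ge\Delta\log p^k\qquad\text{for all }k\ge1 .$$
2. *There is $C=C(m,d)$ such that for every $p\ge2$, Player I can confine all base-$p$ digits of the outcome of $G(0,1)$ to a fixed set of at most $p^\Delta e^{C\sqrt{\log p}}$ digits.*

For $d=1$, the number $\inf_k\liminf_N H_N(x,p^k)/\log p^k$ is the *finite-state dimension* of $x$ in base $p$; see Bourke, Hitchcock, and Vinodchandran (2005, [5]). Hence, for $p$ independent of $m$, the zero-sum digit game in which Player II maximizes this number has value $\Delta$.

**Example 1.1 (continued).** A distribution on three digits in which one digit has mass at most $1/20$ has entropy below $1.24$ bits, whereas $\Delta\log_23>1.25$. By Theorem 1.3, Player II wins with target $S$.

The constant $\Delta$ is explained by a third theorem, which needs no invariance or measurability. Here $\mathcal H^\Delta$ is the $\Delta$-dimensional Hausdorff outer measure.

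**Theorem 1.4.**

1. *If $S\subseteq\mathbb R^d$ and $\mathcal H^\Delta(S)=0$, then for Lebesgue almost every $t$, Player II can guarantee a win in $G(t,1)$ with target $S$.*
2. *There is a compact set $S$ with $\mathcal H^\Delta(S)<\infty$ such that for every $t\in[0,1)^d$, Player I can guarantee a win in $G(t,1)$ with target $S$.*

In other words, passing to an independent base costs Player I exactly as much dimension as a random translation of the target.

**Normal numbers and transversality.** Suppose that in the binary game Player I always plays $0$ and Player II tosses a coin. By the work of Cassels (1959, [8]) and Schmidt (1960, [20]), the outcome is almost surely normal in every base independent of $2$. Host (1995, [16]) and Hochman and Shmerkin (2015, [15]) extended this to ergodic invariant measures of positive entropy. For sets, Shmerkin (2019, [22]) and Wu (2019, [23]) proved the conjecture of Furstenberg (1970, [12]) on intersections of closed sets invariant under independent bases.

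These results require structure in the base $m$, and an arbitrary strategy provides none. The outcomes consistent with a strategy need not lie in any proper closed $m$-invariant set. Moreover, an adaptive opponent can prevent normality. This is known for Schmidt's $(\alpha,\beta)$-game [21], [6], and in our setting it follows from Theorem 1.3(2). Theorem 1.3 determines how much entropy can be secured against such an opponent.

**The method.** A sumset inequality shows that if a target is smaller than dimension $\Delta$, then Player I can reach it from only a small set of starting points. This gives Theorem 1.4(1).

For Theorem 1.3 the starting point is fixed. We rescale the current cube by powers of $p$ and reduce it modulo $\mathbb Z^d$. We then show that if Player II randomizes in a positive proportion of the rounds, the rescaled cubes cannot be confined to a small set.

The rescaled side lengths follow an irrational rotation, as in [12]. We use the fact that this rotation has zero entropy, an idea taken from the proof of the Shmerkin–Wu theorem by Austin (2022, [1]). The geometric input is the multilinear Kakeya inequality, which is elementary when $d=1$.

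Section 2 collects the results that we quote. Section 3 proves Theorem 1.4. Section 4 proves the first parts of Theorems 1.2 and 1.3. Section 5 proves their second parts and states an extension to general digit games on the line, whose proof is in Appendix A.

## 2 Preliminaries

In this section we fix notation and state the known results used below. Logarithms are natural unless a base is shown. We write $\lambda$ for Lebesgue measure and $|\cdot|$ for cardinality. Distances are in the supremum norm unless called Euclidean.

### 2.1 Entropy and Dimension

We write $H(\cdot)$, $H(\cdot\mid\cdot)$, and $I(\cdot\,;\cdot)$ for entropy, conditional entropy, and mutual information. For a non-empty word $w$ of length $|w|$ over a finite alphabet $\mathcal A$, let $\widehat H(w)$ be the entropy of its letter frequencies. The following facts are standard consequences of concavity, subadditivity, and the method of types [9].

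- **(E1)** $|uv|\widehat H(uv)\ge|u|\widehat H(u)+|v|\widehat H(v)$.
- **(E2)** At most $(L+1)^{|\mathcal A|}e^{Lh}$ words of length $L$ satisfy $\widehat H(w)\le h$.
- **(E3)** If $w$ is a word over $\mathcal A^r$ and $w'$ is the same word read over $\mathcal A$, then $\widehat H(w')\ge\widehat H(w)/r$.

**Theorem 2.1** (Furstenberg (1967, [11]) for $d=1$; Falconer (1995, [10])). *The Hausdorff dimension of a closed $p$-invariant subset of $\mathbb T^d$ equals its box dimension.*

If $x$ lies in a $p$-invariant set $K$, then every base-$p^k$ digit of $x$ labels a grid cube of side $p^{-k}$ that meets $K$. This gives the following consequence.

**Corollary 2.2.** *Let $K$ be closed and $p$-invariant, with $\dim_{\mathcal H}K<\gamma$. For all large $k$, at most $p^{k\gamma}$ different base-$p^k$ digits occur in points of $K$.*

### 2.2 The Multilinear Kakeya Inequality

The next theorem originates in work of Bennett, Carbery, and Tao (2006, [3]) and Guth (2010, [14]). This form is due to Bourgain and Guth (2011, [4]); it is a rescaling of [7, Theorem 1].

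**Theorem 2.3.** *Let $(\ell_\tau)$ be a finite family of lines in $\mathbb R^{d+1}$, with unit directions $v_\tau$ and weights $\omega_\tau\ge0$ that sum to $1$. Let $\chi_\tau$ be the indicator of the Euclidean $r$-neighborhood of $\ell_\tau$, and put*
$$F(z):=\sum_{\tau_0,\dots,\tau_d}\bigl|\det(v_{\tau_0},\dots,v_{\tau_d})\bigr|\prod_{j=0}^d\omega_{\tau_j}\chi_{\tau_j}(z).$$
*Then $\int F^{1/d}\,d\lambda\le C_d\,r^{d+1}$.*

For $d=1$ this follows by computing the area of the intersection of two strips.

## 3 Translated Games

In this section we bound the measure of the set of starting points from which Player I can reach a given set. We then give a strategy that matches the bound and prove Theorem 1.4. Put
$$\kappa:=\Bigl(\frac{m^2}{2m-1}\Bigr)^d=q^{d-\Delta}.$$

### 3.1 A Sumset Inequality

**Lemma 3.1.** *For every Borel set $F\subseteq\mathbb R^d$ and every $u>0$,*
$$\lambda(F+mu[m]^d)\le\kappa\,\lambda(F+u[m]^d).$$

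*Proof.* We first show that every $F\subseteq\mathbb Z$ satisfies
$$|F+m[m]|\le\frac{m^2}{2m-1}\,|F+[m]|.\tag{3.1}$$
We may assume that $F$ is finite. Split $F+[m]$ into maximal runs of consecutive integers, and consider a run of length $k+m-1$, where $k\ge1$. The points $f\in F$ for which $f+[m]$ lies in this run belong to an interval of $k$ integers. They contribute at most $\min\{mk,\;k+m^2-m\}$ points to $F+m[m]$.

The ratio $mk/(k+m-1)$ increases with $k$, and the ratio $(k+m^2-m)/(k+m-1)$ decreases with $k$. Both equal $m^2/(2m-1)$ at $k=m$. Summing over the runs gives (3.1).

Now let $F\subseteq\mathbb R^d$ be Borel and let $\mathbf e$ be a coordinate vector. Integrating (3.1) over the cosets of $u\mathbb Z\mathbf e$ gives
$$\lambda(F+mu[m]\mathbf e)\le\frac{m^2}{2m-1}\,\lambda(F+u[m]\mathbf e).$$
Apply this to one coordinate at a time, absorbing the other summands into $F$. ∎

**Proposition 3.2.** *Let $s>0$ and let $E_0,\dots,E_L\subseteq\mathbb R^d$ be Borel. Let $V$ be the set of $t$ such that in $G(t,s)$ Player I can force $x_n\in E_n$ for some $n\le L$. Then $V$ is Borel and*
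$$\lambda(V)\le\sum_{n=0}^L\kappa^n\lambda(E_n).$$

*Proof.* Put $u_n:=sq^{-n-1}$ and $W_L:=E_L$. For $n<L$, define recursively
$$F_n:=\{y\mid y+u_n[m]^d\subseteq W_{n+1}\},\qquad W_n:=E_n\cup(F_n-mu_n[m]^d).$$
By backward induction, $V=W_0$. The set $F_n-mu_n[m]^d$ is a translate of $F_n+mu_n[m]^d$, and $F_n+u_n[m]^d\subseteq W_{n+1}$. Lemma 3.1 therefore gives $\lambda(W_n)\le\lambda(E_n)+\kappa\lambda(W_{n+1})$. ∎

### 3.2 A Strategy for Player I

Player I can cancel the digits of $t$ in the positions that she controls. In each remaining position, a digit of $t$ is added to a digit of Player II, and the sum has $2m-1$ possible values. To make this precise, put
$$\Lambda_r:=\Bigl\{\sum_{j<r}z_jq^{-j-1}\ \Big|\ z_j\in\{q-m,\dots,q+m-2\}^d\Bigr\}\subseteq[0,2]^d,\qquad 0\le r\le\infty .$$
For finite $r$ we have $|\Lambda_r|\le q^{\Delta r}$.

**Lemma 3.3.** *If $t\in y+s[0,1)^d$, then Player I has a strategy in $G(t,s)$ under which $x_r\in y+s\bigl(\Lambda_r+q^{-r}[0,1)^d\bigr)$ for every finite $r$.*

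*Proof.* We may take $y=0$ and $s=1$, and treat each coordinate separately. Suppose that $x_r=z+q^{-r}u$ with $z\in\Lambda_r$ and $u\in[0,1)$. Player I chooses $a_r:=m-1-\lfloor mu\rfloor$, so that $qu+ma_r\in[q-m,q)$. Then
$$x_{r+1}=z+q^{-r-1}(qu+ma_r+b_r),$$
and the integer part of the last bracket lies in $\{q-m,\dots,q+m-2\}$. ∎

### 3.3 Proof of Theorem 1.4

*Proof.* (1) Let $\varepsilon>0$. Cover $S$ by closed cubes $U_i$ of sides $q^{-n_i}$, with integers $n_i\ge0$ and $\sum_iq^{-\Delta n_i}<\varepsilon$. Let $E_n$ be the union of the cubes $U_i-q^{-n}[0,1]^d$ over all $i$ with $n_i=n$. If the outcome of $G(t,1)$ lies in $S$, then $x_n\in E_n$ for some $n$.

Let $V_L$ be the set given by Proposition 3.2 for $E_0,\dots,E_L$. These sets increase with $L$, so
$$\lambda\Bigl(\bigcup_LV_L\Bigr)\le\sum_n\kappa^n\lambda(E_n)\le2^d\varepsilon .$$

Call a position at the start of a round *safe* if there is no $L$ for which Player I can force $x_n\in E_n$ for some $n\le L$. If $t\notin\bigcup_LV_L$, the initial position is safe. At a safe position, every move of Player I has a reply leading to a safe position, because there are only finitely many replies. Player II wins by always choosing such a reply. Since $\varepsilon$ is arbitrary, (1) follows.

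(2) Take $S:=\Lambda_\infty$. For each $r$ it is covered by $q^{\Delta r}$ cubes of side $2q^{-r}$, so $\mathcal H^\Delta(S)<\infty$. By Lemma 3.3, Player I wins from every $t\in[0,1)^d$. ∎

## 4 Determining the Winner

In this section we prove that Player II can force high entropy in an independent base within a bounded number of digits, uniformly in the starting cube. The first parts of Theorems 1.2 and 1.3 follow by repeating this.

### 4.1 Main Principle

Until the end of Subsection 4.3, let $p\ge q^2$ be independent of $m$. Call $G(t,s)$ *normalized* if $1/q<s\le1$. In a normalized game, let $n_i$ be the least $n\ge0$ with $p^isq^{-n}\le1$, and put
$$s_i:=p^isq^{-n_i}\in(1/q,1],\qquad t_i:=p^ix_{n_i}-\lfloor p^ix_{n_i}\rfloor\in[0,1)^d .$$
*Step $i$* consists of the rounds $n_i\le n<n_{i+1}$. Since $p/q<q^{n_{i+1}-n_i}<pq$, every step has at least two rounds, and the number of rounds in a step is bounded in terms of $p$ and $q$.

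After multiplication by $p^i$ and an integer translation, the play from step $i$ onward is a play of $G(t_i,s_i)$. Its outcome is
$$Y_i:=p^ix-\lfloor p^ix_{n_i}\rfloor=t_i+s_iX_i\in[0,2)^d,\qquad X_i:=\sum_{j\ge0}c_{n_i+j}\,q^{-j-1}.\tag{4.1}$$

Because of carries, a base-$p$ digit of $x$ need not be settled after finitely many rounds. We therefore work with the *provisional digits*
$$e_i:=\lfloor p^{i+1}x_{n_{i+1}}\rfloor-p\lfloor p^ix_{n_i}\rfloor\in[2p]^d .$$
The provisional digit $e_i$ is known at the end of step $i$, and
$$pY_i=e_i+Y_{i+1}.\tag{4.2}$$
The $(i+1)$-st digit of $x$ equals $e_i+\lfloor Y_{i+1}\rfloor-p\lfloor Y_i\rfloor$. Hence this digit, together with $2d$ further bits, determines $e_i$. It follows that
$$H_N(x,p)\ge\widehat H(e_0\dots e_{N-1})-2d\log2 .\tag{4.3}$$

**Proposition 4.1.** *Let $0<\gamma<\Delta$. For all sufficiently large $N$, Player II can force $\widehat H(e_0\dots e_{N-1})\ge\gamma\log p$ in every normalized game.*

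### 4.2 Two Lemmas

The first lemma says that a long block of symbols, read at a random time, reveals little about the position of a rotation at that time. It is a finite form of the fact, used in [1], that conditioning on a rotation factor does not change entropy.

**Lemma 4.2.** *Let $\Xi$ be a finite set and let $\alpha\in\mathbb T$. For each $N$ in an infinite set of positive integers, suppose we are given a point $\theta\in\mathbb T$ and a random sequence $(\xi_i)_{i\ge0}$ in $\Xi$, both of which may depend on $N$. Let $\iota$ be uniform on $[N]$ and independent of the sequence.*

*Then there are numbers $g_L=o(L)$ and a subsequence of values of $N$ along which*
$$\limsup_{N\to\infty}I\bigl(\mathcal P(\theta+\iota\alpha);\ \xi_\iota\dots\xi_{\iota+L-1}\bigr)\le g_L$$
*for every $L\ge1$ and every partition $\mathcal P$ of $\mathbb T$ into finitely many arcs. Here $\mathcal P(y)$ denotes the arc containing $y$.*

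*Proof.* Pass to a subsequence along which, for every $L$, the law of $\xi_\iota\dots\xi_{\iota+L-1}$ converges. Let $h_L$ be the entropy of the limit law.

Replacing $\iota$ by $\iota+k$ changes the joint law of the index and the sequence by at most $k/N$ in total variation. The limit laws are therefore stationary, and $h_L$ is subadditive. Put $h:=\lim_Lh_L/L$ and $g_L:=h_L-Lh=o(L)$.

Fix $L$ and $\mathcal P$. Let $T_r$ be the block of length $L$ starting at $\iota+rL$, and let $J_r:=\mathcal P(\theta+(\iota+rL)\alpha)$. The common refinement of $M$ rotated copies of $\mathcal P$ has at most $2M|\mathcal P|$ cells. So $(J_0,\dots,J_{M-1})$ takes at most that many values, and
$$H(T_0,\dots,T_{M-1})\le\log(2M|\mathcal P|)+\sum_{r<M}H(T_r\mid J_r).$$
By the total variation bound, each summand equals $H(T_0\mid J_0)+o(1)$ as $N\to\infty$. Hence
$$h_{ML}\le\log(2M|\mathcal P|)+M\liminf_NH(T_0\mid J_0).$$
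Dividing by $M$ and letting $M\to\infty$ gives $\liminf_NH(T_0\mid J_0)\ge Lh$. Since $H(T_0)\to h_L$, the lemma follows. ∎

The second lemma says that Player I cannot keep the play close to a hyperplane.

**Lemma 4.3.** *Fix a strategy of Player I in $G(0,1)$, and let Player II choose his first two moves independently and uniformly. For every affine hyperplane $\Pi\subset\mathbb R^d$, with probability at least $q^{-d}$ the cube $x_2+q^{-2}[0,1]^d$ has Euclidean distance at least $q^{-2}$ from $\Pi$.*

*Proof.* Put $g:=(ma_0+(1,\dots,1))/q$. Write $\Pi=\{y\mid\langle v,y\rangle=\beta\}$, where $v$ is a Euclidean unit vector and $\langle v,g\rangle\ge\beta$. Let $b\in\{0,1\}^d$ have $k$-th coordinate $1$ exactly when $v_k\ge0$. With probability $m^{-2d}=q^{-d}$, Player II plays $b$ twice.

Suppose that he does, and let $y$ lie in the resulting cube. If $v_k\ge0$, then $y_k\ge g_k+q^{-2}$. If $v_k<0$, then
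$$y_k\le g_k-q^{-1}+(q-m+1)q^{-2}\le g_k-q^{-2}.$$
Thus $\langle v,y\rangle-\beta\ge q^{-2}\sum_k|v_k|\ge q^{-2}$. ∎

### 4.3 Proof of Proposition 4.1

*Proof.* Suppose that the proposition fails. Finite games are determined. So for infinitely many $N$ there are a normalized game and a strategy of Player I that guarantees
$$\widehat H(e_0\dots e_{N-1})<\gamma\log p .\tag{4.4}$$
Fix such a game and strategy for each of these $N$. Choose $\gamma'\in(\gamma,\Delta)$ and put
$$\eta:=\frac{1-\gamma/\gamma'}{3},\qquad\varepsilon:=\frac{\Delta-\gamma'}{2(d+1)}.$$
Below, $c$ and $C$ denote positive constants that depend only on $m,d,p,\gamma,\gamma'$.

**A random reply.** A *node of level $i$* is a position after $n_i$ rounds that is consistent with the strategy of Player I. A node of level $i<N$ is *good* if every descendant, of any level $i'\in(i,N]$, satisfies
$$\widehat H(e_i\dots e_{i'-1})\le\gamma'\log p .$$

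Player II marks some of the nodes that he visits, beginning with the root. At a marked node of level $i<N$ he acts as follows.

- If the node is good, he plays step $i$ with independent uniform moves and marks the resulting node. We then call $i$ *active*.
- If the node is not good, he selects by a fixed rule a descendant that violates the inequality. He moves to that descendant and marks it.

From level $N$ onward, the play is continued in any fixed way. This procedure is a version for trees of the argument behind Pliss's lemma [19].

The word $e_0\dots e_{N-1}$ splits into single letters at the active indices and words of entropy greater than $\gamma'\log p$. By (E1) and (4.4), at most $N\gamma/\gamma'$ indices are inactive. So every such play has at least $3\eta N$ active indices.

Let $\xi_i$ record $e_i$ together with the list of the $c_n$ played in step $i$. It takes values in a finite set that does not depend on $N$. Note that
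$$-\log_qs_i\equiv-\log_qs-i\log_qp\pmod 1 .$$
Apply Lemma 4.2 with $\theta=-\log_qs$ and $\alpha=-\log_qp$, and pass to the resulting subsequence.

We will take $L$ large, and then $N$ large in terms of $L$. Put $\rho:=p^{-L}$. With $\iota$ as in Lemma 4.2, define
$$T:=\xi_\iota\dots\xi_{\iota+L-1},\qquad J:=\lceil s_\iota/\rho\rceil,\qquad U:=\lfloor t_\iota/\rho\rfloor,\qquad Z:=(J,U).$$
The variable $Z$ labels a grid cube $R_Z\subset\mathbb R^{d+1}$ of side $\rho$ that contains $(s_\iota,t_\iota)$.

Let $A$ be the event that $\iota$ is active and $\iota\le N-L$. For large $N$ we have $\mathbb P(A)\ge2\eta$. Put $w(\zeta):=\mathbb P(A,\,Z=\zeta)$, and let $M$ be the number of $\zeta$ with $w(\zeta)>0$. We derive incompatible upper and lower bounds on $M$.

**The upper bound.** Let
$$E:=\Bigl\{\sum_{j<L}u_jp^{-j-1}\ \Big|\ u_j\in[2p]^d,\ \widehat H(u_0\dots u_{L-1})\le\gamma'\log p\Bigr\}.$$
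By (E2), $|E|\le(L+1)^C\rho^{-\gamma'}$.

Suppose that $w(j,u)>0$. Then some good node of level $i\le N-L$ has $(s_i,t_i)\in R_{(j,u)}$. By (4.2), the strategy of Player I from this node forces the outcome of $G(t_i,s_i)$ to lie within $2\rho$ of $E$.

Let $t'\in\rho(u+[0,1)^d)$. Played in $G(t',j\rho)$, the same strategy forces the outcome to lie within $4\rho$ of $E$. Since $j\rho\le1$, it forces $x_n$ to lie within $5\rho$ of $E$, where $n:=\lceil\log_q(1/\rho)\rceil$.

Fix $j$ and apply Proposition 3.2 with a single non-empty set $E_n$. The number of $u$ with $w(j,u)>0$ is at most
$$\rho^{-d}\kappa^n(10\rho)^d|E|\le C\rho^{-(d-\Delta)}|E| .$$
There are at most $1/\rho$ values of $j$. Hence
$$M\le C(L+1)^C\rho^{-(d+1)+(\Delta-\gamma')}.\tag{4.5}$$

**The block $T$ reveals little about $J$.** The level sets of $J$ correspond to arcs of length at most $2q\rho$ in the variable $-\log_qs_\iota$. Since $\log_qp$ is irrational, the law of this variable tends to the uniform law as $N\to\infty$, uniformly in $s$. So $\liminf_NH(J)\ge\log(1/\rho)-\log(2q)$. By Lemma 4.2, for large $N$,
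$$\log(1/\rho)-H(J\mid T)\le g_L+C .$$

Write $\pi(j\mid\tau):=\mathbb P(J=j\mid T=\tau)$ and $f:=\log(\pi(J\mid T)/\rho)$. The left side of the last inequality is $\mathbb Ef$. The negative part of $f$ has expectation at most $\mathbb E[\rho/\pi(J\mid T)]\le1$. By Markov's inequality, the event
$$B:=\{\pi(J\mid T)>\rho^{1-\varepsilon}\}$$
has probability at most $(g_L+C)/(\varepsilon L\log p)$. We take $L$ so large that $\mathbb P(B)\le\eta q^{-d}/2$.

Call $\zeta$ *regular* if $w(\zeta)>0$ and $\mathbb P(B\mid A,\,Z=\zeta)\le q^{-d}/2$. The other values have total weight at most $2q^d\,\mathbb P(B)\le\eta$. Therefore
$$\sum_{\zeta\text{ regular}}w(\zeta)\ge\eta .\tag{4.6}$$

For regular $\zeta=(j,u)$, put $\nu_\zeta(\tau):=\mathbb P(T=\tau,\,B^c\mid A,\,Z=\zeta)$. If $\nu_\zeta(\tau)>0$, then $\pi(j\mid\tau)\le\rho^{1-\varepsilon}$, and so
$$w(\zeta)\nu_\zeta(\tau)\le\mathbb P(J=j,\,T=\tau)\le\rho^{1-\varepsilon}\,\mathbb P(T=\tau).\tag{4.7}$$

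**The lower bound.** A value $\tau$ of $T$ determines two vectors. The first is $Y^\tau:=\sum_{j<L}e_{\iota+j}p^{-j-1}$. The second, $X^\tau$, is the series for $X_\iota$ in (4.1), truncated at the end of step $\iota+L-1$. On the event $\{T=\tau\}$,
$$\|Y_\iota-Y^\tau\|\le2\rho,\qquad\|X_\iota-X^\tau\|\le q^{-(n_{\iota+L}-n_\iota)}\le q\rho .$$
Associate with $\tau$ the line and weight
$$\ell_\tau:=\{(\sigma,\,Y^\tau-\sigma X^\tau)\mid\sigma\in\mathbb R\},\qquad\omega_\tau:=\mathbb P(T=\tau).$$
By (4.1), the point $(s_\iota,t_\iota)$ lies within $(q+2)\rho$ of $\ell_T$. So whenever $\nu_\zeta(\tau)>0$, the cube $R_\zeta$ lies in the Euclidean $r$-neighborhood of $\ell_\tau$, where $r:=(q+4)\sqrt{d+1}\,\rho$.

We next show that these lines cross $R_\zeta$ transversally. The event $\{A,\,Z=\zeta\}$ is determined by $\iota$ and the node of level $\iota$. On this event, Player II's next two moves are independent and uniform. By Lemma 4.3 and the regularity of $\zeta$, every affine hyperplane $\Pi\subset\mathbb R^d$ satisfies
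$$\nu_\zeta\{\tau\mid X^\tau\text{ has Euclidean distance at least }q^{-2}\text{ from }\Pi\}\ge q^{-d}/2 .$$

Choose $\tau_0,\dots,\tau_d$ one after another. For $1\le j\le d$, apply this bound to a hyperplane containing $X^{\tau_0},\dots,X^{\tau_{j-1}}$. We obtain a set of tuples of $\nu_\zeta^{\otimes(d+1)}$-measure at least $(q^{-d}/2)^{d+1}$. For each of them, the determinant of the vectors $(1,-X^{\tau_j})$ has absolute value at least $q^{-2d}$. These vectors are directions of the lines $\ell_{\tau_j}$, and their Euclidean lengths are at most $\sqrt{d+1}$.

Together with (4.7), this shows that the function $F$ of Theorem 2.3 satisfies
$$F\ge c\,\bigl(\rho^{-(1-\varepsilon)}w(\zeta)\bigr)^{d+1}\qquad\text{on }R_\zeta,\text{ for every regular }\zeta .$$
The cubes $R_\zeta$ are disjoint and have volume $\rho^{d+1}$. Theorem 2.3 therefore gives
$$\sum_{\zeta\text{ regular}}w(\zeta)^{(d+1)/d}\le C\rho^{(1-\varepsilon)(d+1)/d}.$$
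By (4.6) and Hölder's inequality, $\eta\le CM^{1/(d+1)}\rho^{1-\varepsilon}$. Hence
$$M\ge c\,\rho^{-(1-\varepsilon)(d+1)}=c\,\rho^{-(d+1)+(\Delta-\gamma')/2}.$$
Since $\rho=p^{-L}$, this contradicts (4.5) for large $L$. ∎

### 4.4 Proofs of Theorems 1.3(1) and 1.2(1)

*Proof of Theorem 1.3(1).* Let $p$ be any base independent of $m$, and put $P_j:=p^{j!}$. For each large $j$, let $N_j$ be a value of $N$ given by Proposition 4.1 for the base $P_j$ and $\gamma=\Delta-1/j$. Put
$$l_j:=j!\,N_j,\qquad\varepsilon_j:=\frac1j+\frac{2d\log2}{\log P_j}.$$

For $i$ with $p^is>1$, let $n(i)$ be the least $n$ with $p^isq^{-n}\le1$. The game from round $n(i)$ onward, multiplied by $p^i$, is normalized and has outcome $p^ix$. By Proposition 4.1 and (4.3), Player II can use the rounds $n(i)\le n<n(i+l_j)$ to guarantee
$$H_{N_j}(p^ix,P_j)\ge(\Delta-\varepsilon_j)\log P_j,\tag{4.8}$$
whatever is played later. Call this a *stage of type $j$ at $i$*. It concerns the base-$p$ digits of $x$ in positions $i+1,\dots,i+l_j$.

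Player II plays consecutive stages. He starts with some type $j$, at a large index $i\ge jl_j$ divisible by $l_j$. He passes from type $j$ to type $j+1$ once the current index is divisible by $l_{j+1}$ and is at least $(j+1)l_{j+1}$. This eventually happens, since the index runs through consecutive multiples of $l_j$. Thus the types tend to infinity, and a stage at $i$ has length $o(i)$.

Fix $k$. A stage of type $j\ge k$ consists of complete base-$p^k$ digits of $x$. By (4.8) and (E3), these digits form a word of entropy at least $(\Delta-\varepsilon_j)\log p^k$. For any fixed $j$, all but $o(N)$ of the first $N$ base-$p^k$ digits lie in complete stages of type at least $j$. The claim now follows from (E1), since $\varepsilon_j$ decreases to $0$. ∎

*Proof of Theorem 1.2(1).* Choose $\gamma$ with $\dim_{\mathcal H}K<\gamma<\Delta$. By Corollary 2.2, there is $k$ such that $H_N(x,p^k)\le\gamma\log p^k$ for all $x\in K$ and all $N$. So the strategy of Theorem 1.3(1) keeps the outcome outside $K$. ∎

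### 4.5 Winning by Tossing Coins

In the binary game, uniformly random play wins almost surely against targets of dimension less than $1/2$ [2]. For invariant targets it does so up to $\Delta$, and in all independent bases at once.

**Corollary 4.4.** *Fix any strategy of Player I in $G(t,s)$, and let Player II choose his moves independently and uniformly. Almost surely, for every $p$ independent of $m$, the closure of $\{p^ix\mid i\ge0\}$ in $\mathbb T^d$ has Hausdorff dimension at least $\Delta$.*

*Proof.* Fix $p$ and a large $j$, and consider the stages of type $j$ at the large multiples of $l_j$. Their numbers of rounds are bounded. So in each of them, given the past, the random moves agree with the strategy for that stage with probability bounded away from zero.

Almost surely, then, (4.8) holds for one of these stages, and $x$ has at least $P_j^{\Delta-\varepsilon_j}$ different base-$P_j$ digits. This holds simultaneously for the countably many pairs $(p,j)$. Apply Corollary 2.2 to the orbit closure. ∎

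## 5 Tightness of Theorem 1.2 and Some Extensions

In this section we construct the strategies of Player I that show that $\Delta$ cannot be increased. We then turn to other digit games.

### 5.1 One Target for All Scales

The target in Lemma 3.3 serves all starting points in a cube, but it depends on the scale $s$. This dependence can be removed at a subexponential cost.

**Lemma 5.1.** *There is $C=C(m,d)$ such that for every $L\ge1$, some set $\Gamma\subset\mathbb R^d$ with $|\Gamma|\le q^{\Delta L}e^{C\sqrt L}$ has the following property. For all $t\in[0,1)^d$ and $s\in[1,q)$, Player I can force $x_L\in\Gamma+q^{-L}[0,1)^d$ in $G(t,s)$.*

*Proof.* Put $R:=\lceil\sqrt L\rceil$, and divide the $L$ rounds into at most $R$ consecutive blocks of length at most $R$. Let $\sigma:=q^{-R}\lfloor q^Rs\rfloor$, which has at most $q^{R+1}$ possible values. Put $y_n:=q^{-n}\lfloor q^nx_n\rfloor$, so that $y_0=0$.

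Consider a block of length $r$ that starts at round $n$. Since $s\ge1$, we have $x_n\in y_n+sq^{-n}[0,1)^d$. Player I applies Lemma 3.3 during this block and obtains
$$x_{n+r}\in y_n+sq^{-n}\bigl(z+q^{-r}[0,1)^d\bigr)\qquad\text{for some }z\in\Lambda_r .$$
Since $0\le s-\sigma<q^{-r}$ and $z\in[0,2]^d$,
$$x_{n+r}\in y_n+\sigma q^{-n}z+q^{-n-r}[0,q+2]^d .$$
Given $\sigma$ and $y_n$, there are thus at most $(q+3)^dq^{\Delta r}$ possible values of $y_{n+r}$.

Let $\Gamma$ be the set of possible values of $y_L$, over all $t$, all $s$, and all moves of Player II. Then $|\Gamma|\le q^{R+1}(q+3)^{dR}q^{\Delta L}$. ∎

*Proof of Theorem 1.3(2).* For $p<q$ we may allow all digits, so assume $p\ge q$. Put $L:=\lfloor\log_qp\rfloor$ and $k_i:=\lfloor i\log_qp\rfloor$, and note that $k_{i+1}\ge k_i+L$.

For $i\ge0$, multiply the game from round $k_i$ onward by $p^i$ and subtract $\lfloor p^ix_{k_i}\rfloor$. The result is a game $G(t,s)$ with $t\in[0,1)^d$ and $s\in[1,q)$. Player I follows Lemma 5.1 in this game for $L$ rounds. This ensures that
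$$p^ix\in\Gamma+[0,(q+1)q^{-L}]^d\pmod{\mathbb Z^d}.$$
Since $pq^{-L}<q$, the $(i+1)$-st digit of $x$ lies in a set of at most $(q^2+q+1)^d|\Gamma|$ digits. This set does not depend on $i$ or on the play. ∎

*Proof of Theorem 1.2(2).* Apply Theorem 1.3(2) to the base $P=p^k$, and let $D$ be the resulting set of digits. Let $K_D\subseteq\mathbb T^d$ be the set of sums $\sum_{i\ge1}u_iP^{-i}$ with all $u_i\in D$. This set is closed and $P$-invariant, and Player I can force the outcome into it.

The set $K:=\bigcup_{j<k}p^jK_D$ is closed and $p$-invariant, contains $K_D$, and satisfies
$$\dim_{\mathcal H}K\le\frac{\log|D|}{\log P}\le\Delta+\frac{C}{\sqrt{\log P}} .$$
Take $k$ large. ∎

**Remark 5.2.** Suppose that $p$ is not independent of $m$, so that some $p^k$ is a power of $q$. By always playing $0$ in $G(0,1)$, Player I forces the outcome into a closed $q$-invariant set $K_0$ of dimension $d/2$. The set $\bigcup_{j<k}p^jK_0$ is closed and $p$-invariant, and has the same dimension. So in this case the bound $d/2$ of [2] is optimal for closed $p$-invariant targets.

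### 5.2 Other Digit Games

On the line, the equality of the two thresholds holds for a much larger family of games. In this subsection $d=1$ and $q\ge2$ is any integer. Let $\mathcal F$ be a non-empty family of subsets of $[q]$, each with at least two elements. In round $n$, Player I chooses a member of $\mathcal F$, and Player II chooses an element $c_n$ of it. The points $x_n$ and the outcome $x$ are defined as before.

This covers every digit game in which the positions are shared periodically and Player II owns at least one position per period. A member of $\mathcal F$ then lists the digit blocks consistent with one strategy of Player I for one period.

Let $\mathcal N_R$ be the least size of a set $\Gamma\subseteq[2q^R]$ such that for every $u\in[q^R]$, Player I can force
$$u+\sum_{j<R}c_jq^{R-1-j}\in\Gamma .$$
Put $\Delta(\mathcal F):=\liminf_{R\to\infty}\frac1R\log_q\mathcal N_R$.

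**Theorem 5.3.** *In the game defined by $\mathcal F$, Theorems 1.2 and 1.3(1) hold with $\Delta=\Delta(\mathcal F)$ for every $p$ independent of $q$. Moreover:*

- *If $\dim_{\mathcal H}S<\Delta(\mathcal F)$, then for almost every $t$, Player II can guarantee a win in $G(t,1)$ with target $S$.*
- *For every $\varepsilon>0$, there is a compact target of dimension at most $\Delta(\mathcal F)+\varepsilon$ with which Player I can guarantee a win in $G(t,1)$ for every $t\in[0,1)$.*

The proof is given in Appendix A.

**Remark 5.4.** We leave two questions open. In the setting of Theorem 1.2, can Player I win with a closed $p$-invariant target of dimension exactly $\Delta$? And can a single strategy of Player II achieve the conclusion of Theorem 1.3(1) in all independent bases at once?

## Appendix A: Proof of Theorem 5.3

*Proof.* The rules of the game enter Sections 3, 4, and 5.1 only through finite branching, Proposition 3.2, Lemma 3.3, and Lemma 4.3. We give a substitute for each of these three results. Write $\Delta=\Delta(\mathcal F)$ and let $\delta>0$.

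**Substitute for Proposition 3.2.** Let $W\subset\mathbb Z$ be finite. Let $V$ be the set of integers $u$ from which Player I can force $u+\sum_{j<R}c_jq^{R-1-j}\in W$. For $k\in\mathbb Z$, put
$$V_k:=(V-kq^R)\cap[q^R],\qquad W_k:=(W-kq^R)\cap[2q^R].$$
From every point of $V_k$, Player I can force $W_k$.

Suppose that $V_k\ne\emptyset$. A translate of $V_k$ by a uniformly random integer in $(-q^R,q^R)$ contains any given point of $[q^R]$ with probability at least $|V_k|/(2q^R)$. By the union bound, at most $CRq^R/|V_k|$ translates of $V_k$ suffice to cover $[q^R]$, where $C=C(q)$.

The union of the corresponding translates of $W_k$, intersected with $[2q^R]$, is admissible in the definition of $\mathcal N_R$. Hence $\mathcal N_R|V_k|\le CRq^R|W_k|$. Summing over $k$ gives, for all large $R$,
$$|V|\le\frac{2CRq^R}{\mathcal N_R}\,|W|\le q^{(1-\Delta+\delta)R}\,|W| .$$

Integrate this inequality over the cosets of the lattice of possible displacements. It follows that Proposition 3.2 holds with $R$ rounds treated as one round and with $\kappa$ replaced by $q^{(1-\Delta+\delta)R}$.

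In Subsection 3.3, we use covers by intervals whose lengths are powers of $q^{-R}$. This gives the assertion on almost every $t$ whenever $\mathcal H^{\Delta-\delta}(S)=0$. In the proof of (4.5), we take $R=n$. The bound acquires a factor $\rho^{-\delta}$, and the final contradiction persists if $\delta<(\Delta-\gamma')/2$.

**Substitute for Lemma 4.3.** Let $c<c'$ belong to the first set offered by Player I, and put $g:=c'/q$. If Player II chooses $c'$ and then the largest available digit, the resulting interval lies in $[g+q^{-2},\infty)$. If he chooses $c$ and then the smallest available digit, it lies in $(-\infty,g-q^{-2}]$.

Under uniform play, each of these events has probability at least $q^{-2}$. Any given point is at distance at least $q^{-2}$ from one of the two half-lines. So Lemma 4.3 holds with the probability $q^{-d}$ replaced by $q^{-2}$, which changes only the constants in Subsection 4.3. Theorems 1.3(1) and 1.2(1) follow as before.

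**Substitute for Lemma 3.3.** Choose $R$ with $\mathcal N_R\le q^{(\Delta+\delta)R}$ and $q+3\le q^{\delta R}$. Let $\Gamma$ attain $\mathcal N_R$, and put $\Lambda_R:=q^{-R}\Gamma\subset[0,2]$. If $t\in y+s[0,1)$, Player I uses her strategy for $u=\lfloor q^R(t-y)/s\rfloor$. This gives
$$x_R\in y+s\bigl(\Lambda_R+q^{-R}[0,1)\bigr).$$
By repeating this from any $t\in[0,1)$, she forces the outcome of $G(t,1)$ into the compact set $\sum_{j\ge0}q^{-jR}\Lambda_R$. This set has dimension at most $\Delta+\delta$.

Finally, run the proof of Lemma 5.1 with blocks of this fixed length $R$, for $L$ divisible by $R$. It yields a set of at most $q^{R+1}q^{(\Delta+2\delta)L}$ points. In the proof of Theorem 1.3(2), for a base $P$, take $L$ to be the largest multiple of $R$ with $q^L\le P$. For large $P$, Player I then confines the digits to a set of size at most $P^{\Delta+3\delta}$. Taking $P=p^k$ gives Theorem 1.2(2). ∎

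## References

[1] T. Austin, A new dynamical proof of the Shmerkin–Wu theorem, *J. Mod. Dyn.* 18 (2022); arXiv:2009.01292.

[2] I. Bellaïche and A. Rosenzweig, Determining the winner in alternating-move games, arXiv preprint (January 2026).

[3] J. Bennett, A. Carbery, and T. Tao, On the multilinear restriction and Kakeya conjectures, *Acta Math.* 196 (2006).

[4] J. Bourgain and L. Guth, Bounds on oscillatory integral operators based on multilinear estimates, *Geom. Funct. Anal.* 21 (2011).

[5] C. Bourke, J. M. Hitchcock, and N. V. Vinodchandran, Entropy rates and finite-state dimension, *Theoret. Comput. Sci.* 349 (2005).

[6] R. Broderick, Y. Bugeaud, L. Fishman, D. Kleinbock, and B. Weiss, Schmidt's game, fractals, and numbers normal to no base, *Math. Res. Lett.* 17 (2010).

[7] A. Carbery and S. I. Valdimarsson, The endpoint multilinear Kakeya theorem via the Borsuk–Ulam theorem, *J. Funct. Anal.* 264 (2013); arXiv:1205.6371.

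[8] J. W. S. Cassels, On a problem of Steinhaus about normal numbers, *Colloq. Math.* 7 (1959).

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[10] K. J. Falconer, Sub-self-similar sets, *Trans. Amer. Math. Soc.* 347 (1995).

[11] H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, *Math. Systems Theory* 1 (1967).

[12] H. Furstenberg, Intersections of Cantor sets and transversality of semigroups, in *Problems in Analysis*, Princeton University Press, 1970.

[13] D. Gale and F. M. Stewart, Infinite games with perfect information, in *Contributions to the Theory of Games II*, Princeton University Press, 1953.

[14] L. Guth, The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture, *Acta Math.* 205 (2010).

[15] M. Hochman and P. Shmerkin, Equidistribution from fractal measures, *Invent. Math.* 202 (2015).

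[16] B. Host, Nombres normaux, entropie, translations, *Israel J. Math.* 91 (1995).

[17] D. Kraizberg, Winning criteria for open games: a game-theoretic approach to prefix codes, arXiv:2601.17521 (2026).

[18] D. A. Martin, Borel determinacy, *Ann. of Math.* 102 (1975).

[19] V. A. Pliss, On a conjecture of Smale, *Differ. Uravn.* 8 (1972).

[20] W. M. Schmidt, On normal numbers, *Pacific J. Math.* 10 (1960).

[21] W. M. Schmidt, On badly approximable numbers and certain games, *Trans. Amer. Math. Soc.* 123 (1966).

[22] P. Shmerkin, On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions, *Ann. of Math.* 189 (2019).

[23] M. Wu, A proof of Furstenberg's conjecture on the intersections of $\times p$- and $\times q$-invariant sets, *Ann. of Math.* 189 (2019).
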